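# Asynchronous Multi-Agent Bandits: One Potential for Regret and Communication

Claude

*Autonomous unpublished manuscript*

We revisit fully distributed cooperation among bandit agents whose decision rounds are chosen by an oblivious adversary. The main theorem of Wang et al. (2025) asserts that their algorithm, `SE-AAC-ODC`, has near-optimal regret and a communication cost independent of the horizon. We show that its communication inequality is false for that algorithm, so any proof requires a change to the algorithm. We then prove both inequalities, for all parameter values and with smaller constants, for a pared-down algorithm that has no tokens, surrogate counts or private estimators. The proof uses Hoeffding's inequality once, the AM–GM inequality once, and one potential that controls both pulls and messages.

Additional Key Words and Phrases: Multi-Agent Bandits, Successive Elimination, Distributed Counting

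## 1 INTRODUCTION

In a cooperative bandit problem, $M$ agents face the same $K$ arms and exchange observations to avoid repeating one another's exploration. Such agents rarely act in step: a server makes a decision only when a request reaches it. The asynchronous multi-agent multi-armed bandit (AMA2B) model therefore lets an adversary choose which agents act in each of $T$ time slots.

Wang et al. [9] proposed the fully distributed algorithm `SE-AAC-ODC` for this model. Their main theorem [9, Theorem 2] states that, for every parameter $\alpha>1$, its regret $R(T)$ and communication cost $C(T)$ satisfy

$$R(T)\le \sum_{k>1}\frac{8(1+\alpha)^2\log T}{\Delta_k}+\sum_{k>1}M\Delta_k+KM^2, \tag{1}$$

$$C(T)\le \sum_{k>1}2M\ell_k+2M\ell_2+2KM^3,\qquad \ell_k:=\log_\alpha\frac{2(1+\alpha)}{\Delta_k}, \tag{2}$$

where $\Delta_k$ is the reward gap of arm $k$. This paper addresses the following question:

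*How little machinery suffices to obtain (1) and (2) for fully distributed, asynchronous agents?*

### 1.1 Overview of Technical Challenges

An agent cannot see how many samples the others hold. `SE-AAC-ODC` guesses this number by multiplying the agent's own recent count by $M$. It polls the others when the guess has grown enough, and uses tokens to avoid contacting idle agents. The analysis must then relate the guess to the true count.

Each agent also mixes shared and private samples. There are thus $M$ estimators per arm, and the analysis in [9] rests on a lemma that selects an accurate one at every time.

### 1.2 Contributions

First, we prove (1) and (2) for a simpler algorithm, `SE-Push`, in which neither difficulty arises (§3). The model and the range of parameters are those of [9], and no result of [9] is used. With suitable routing, (2) holds even when every recipient and every arm in a message is charged separately.

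Second, we show that a change of algorithm is necessary: **`SE-AAC-ODC` itself violates (2)** (§4). What we prove is therefore [9, Theorem 2] with its bounds intact and its algorithm repaired. We neither prove nor refute (1) alone for the unmodified algorithm, and we do not treat the separate leader-coordinated results of [9].

Table 1. Comparison of guarantees for fixed $\alpha$

| Algorithm | Coefficient of $\sum_{k>1}\Delta_k^{-1}\log T$ | Communication |
|---|---|---|
| `SE-AAC-ODC`, as claimed in [9] | $8(1+\alpha)^2$ | $O(KM\log\Delta_2^{-1}+KM^3)$ |
| `SE-AAC-ODC`, two arms (Prop. 4) | – | $\Omega(M^2\log\Delta_2^{-1})$ |
| `SE-Push` (Thm. 2) | $8\alpha^2+2$ | $O(M\log\Delta_2^{-1}+KM^2)$ |
| `SE-Push`, charged per arm and recipient (Cor. 3) | $8\alpha^2+2$ | $O(KM\log\Delta_2^{-1}+KM^2)$ |

### 1.3 Related Works

For synchronous agents, Yang et al. [11] obtained horizon-independent communication with a fully distributed algorithm. There, each agent can infer the global sample count from its own. For asynchronous agents, Chen et al. [2] introduced on-demand communication. Their work already contains doubling buffers and the rule of falling silent once a single arm remains, but its communication bounds grow with the horizon. Wang et al. [9] built on both papers, and theirs is the only earlier argument for (1) and (2) that we know. All three use successive elimination [3], as we do.

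Our other ingredients are also known. Reporting whenever a local count grows by a fixed factor is the standard protocol for distributed counting [6, 7]. Broadcasting after every $M$ reports appears in Yi and Zhang [12]. He et al. [4] and Z. Wang et al. [10] base decisions only on uploaded data, in asynchronous models with a server. Our AM–GM step is a scalar form of the determinant–trace argument for counting updates [1, 4], and our coupling is the reward-stack construction [8]. What we add is a combination of these ideas in which one inequality yields both bounds, together with the counterexample.

## 2 MODEL

We use the model of [9]. There are $M\ge1$ agents and $K\ge2$ Bernoulli arms with unknown means $1>\mu_1>\mu_2\ge\dots\ge\mu_K>0$. The gaps are $\Delta_k=\mu_1-\mu_k$. Before play begins, an adversary fixes a nonempty set of active agents for each slot $t=1,\dots,T$. The agents know $K$, $M$ and $T$, but not this schedule.

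Each active agent pulls one arm and receives an independent reward. Any two agents can communicate, and messages arrive within the slot. As in [9, Algorithm 1], an inactive agent can still handle messages.

**Objective.** Let $n_k(T)$ be the total number of pulls of arm $k$. The two costs are

$$R(T)=\sum_{k>1}\Delta_k\,\mathbb E[n_k(T)],\qquad C(T)=\mathbb E\Big[\sum_{m=1}^M\sum_{t=1}^T\mathbb 1\{\text{agent } m \text{ sends in slot } t\}\Big].$$

Logarithms without a base are natural, and $L:=2\log T$. We assume $T\ge2$. For $T=1$, our algorithm sends nothing and has regret at most $M$, so all the upper bounds hold.

The only probability estimate we cite is Hoeffding's inequality [5]. If $Z$ is a sum of $r$ independent variables, each confined to an interval of length one, then

$$\mathbb P(|Z-\mathbb EZ|>x)\le 2e^{-2x^2/r}\qquad(x>0). \tag{3}$$

## 3 FULLY DISTRIBUTED ALGORITHM FOR AMA2B

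**Design challenges and key ideas.** No agent needs to guess the global sample count. If each one reports whenever its own count grows by a factor $\alpha^2$, the reported total tracks the true total automatically. If eliminations use only reported rewards, all agents also share one estimator and reach the same decisions.

### 3.1 `SE-Push`: A Fully Distributed Bandit Algorithm

*3.1.1 Arm pull policy (Lines 3–6).* An agent works in *sweeps*. At the start of a sweep it copies the current candidate set $\mathcal C$. It then pulls those arms once each, in increasing order, using one active slot per pull. It finishes the sweep even if $\mathcal C$ shrinks meanwhile.

*3.1.2 Communication policy (Lines 7–9).* Agent $m$ keeps the number $s^{(m)}$ of sweeps it has completed and a real-valued *quota* $q^{(m)}$. On reaching the quota, it broadcasts its unreported observations and raises the quota.

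*3.1.3 Elimination policy (Lines 10–11).* Every agent keeps the total number $N$ of reported sweeps and the reported reward sum $S_k$ of each candidate. All copies of $N$, $S_k$ and $\mathcal C$ agree. Since $\mathcal C$ only shrinks, each current candidate occurs in every past sweep, so $S_k$ is a sum of exactly $N$ rewards.

```
Algorithm 1  SE-Push, for agent m
Initialize: C ← {1,…,K};  N ← 0;  S_k ← 0 for all k;  s ← 0;  q ← L/M
 1: for t = 1,…,T do
 2:    if m is active then
 3:       if no sweep is in progress, begin a sweep of the arms now in C
 4:       pull the next arm of the sweep and store its reward
 5:       if this completes the sweep then
 6:          s ← s + 1
 7:          if s ≥ q and |C| > 1 then
 8:             broadcast a report: the number u of m's unreported sweeps
                and, for each k in C, the total reward y_k of arm k in them
 9:             q ← α² s
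10:    for each report of slot t, including m's own:
          N ← N + u;  S_k ← S_k + y_k for all k in C
11:    C ← { k in C : max_{j in C} S_j − S_k ≤ √(LN) }
```

### 3.2 Theoretical Analysis of `SE-Push`

Our potential is the sum of the quotas, $Q:=\sum_m q^{(m)}$. The following deterministic lemma compares it with the numbers of sweeps, reports and shared samples.

**Lemma 1.** *Consider the start of any slot at which $|\mathcal C|>1$, and let $J$ be the number of reports sent so far. Then*

$$\max\Big\{\sum_m s^{(m)},\ L\alpha^{2J/M}\Big\}\ \le\ Q\ \le\ L+\alpha^2N .$$

*Proof.* The inequality $s^{(m)}<q^{(m)}$ holds initially, and Line 9 restores it whenever it fails. Hence $\sum_m s^{(m)}\le Q$.

Each report multiplies one quota by at least $\alpha^2$, so the product of the quotas is at least $(L/M)^M\alpha^{2J}$. The AM–GM inequality gives $Q\ge L\alpha^{2J/M}$.

Finally, each quota equals either $L/M$ or $\alpha^2$ times the number of sweeps its owner has reported. Summing gives $Q\le L+\alpha^2N$. ∎

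**Theorem 2.** *For every $\alpha>1$ and every schedule, `SE-Push` satisfies*

$$R(T)\le\sum_{k>1}\frac{(8\alpha^2+2)\log T}{\Delta_k}+\sum_{k>1}M\Delta_k+KM^2,\qquad C(T)\le M\ell_2+KM^2 .$$

*In particular, it satisfies (1) and (2).*

**Communication costs discussion.** The definition of $C(T)$ in [9] charges a broadcast once, whereas the proof in [9] counts individual recipients. Our reports also concern several arms at a time. The next result shows that (2) does not depend on either saving.

**Corollary 3.** *The pulls of `SE-Push` can be implemented, with no permanent coordinator, by messages that each have one recipient and concern one arm. The expected number of these messages is at most the right-hand side of (2).*

The proof of Corollary 3 is in Appendix A.

#### 3.2.1 Detailed Proof of Theorem 2

**Step 1. Bound the probability of an inaccurate comparison.** Rewards affect the run only through reports. The set of pulls reported in slot $t$ is therefore determined by the fixed schedule and the reports of earlier slots. Given those reports, the newly reported rewards are still independent Bernoulli variables with their original means.

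We may thus generate rewards at the moment they are reported, without changing the law of the pulls and messages. Draw independent variables $Y_{k,i}\sim\mathrm{Bernoulli}(\mu_k)$ for all arms $k$ and all $i\ge1$. A report of $u$ sweeps takes the next $u$ unused variables of each candidate, with simultaneous reports ordered by agent index. Writing $W_k(n)=\sum_{i\le n}Y_{k,i}$, we have $S_k=W_k(N)$ for every $k\in\mathcal C$.

There are at most $MT$ pulls, and each reported sweep contains at least two. Hence $N\le MT/2$. Let $\mathcal E$ be the event that

$$|W_1(n)-W_k(n)-n\Delta_k|\le\sqrt{Ln}\qquad\text{for all } k>1 \text{ and } 0\le n\le MT/2 .$$

The case $n=0$ is trivial. For $n\ge1$, apply (3) with $r=2n$. A union bound gives

$$\mathbb P(\mathcal E^c)\le (K-1)\cdot\frac{MT}{2}\cdot 2e^{-L}=\frac{(K-1)M}{T}. \tag{4}$$

In any run, the regret and the number of reports are each at most $MT$. So $\mathcal E^c$ contributes at most $(K-1)M^2$ to each of $R(T)$ and $C(T)$. From now on, assume $\mathcal E$.

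**Step 2. Bound the pulls of a suboptimal arm.** Arm 1 is never eliminated, because $S_j-S_1\le\sqrt{LN}$ for every candidate $j$.

Fix $k>1$. Let $t\le T$ be the last slot that starts with $k\in\mathcal C$, and evaluate all variables at the start of that slot. Either $N=0$, or arm $k$ has just passed the test in Line 11. In both cases,

$$N\Delta_k\le S_1-S_k+\sqrt{LN}\le2\sqrt{LN},$$

so $N\le4L/\Delta_k^2$. Arms 1 and $k$ are both candidates, so Lemma 1 applies. Since $\Delta_k<1$, it gives

$$\max\Big\{\sum_m s^{(m)},\ L\alpha^{2J/M}\Big\}\le\frac{(4\alpha^2+1)L}{\Delta_k^2}. \tag{5}$$

Agent $m$ pulls arm $k$ only in sweeps begun in slot $t$ or earlier, and there are at most $s^{(m)}+1$ of these. By the first term in (5),

$$n_k(T)\le\frac{(8\alpha^2+2)\log T}{\Delta_k^2}+M .$$

Multiplying by $\Delta_k$, summing over $k>1$ and adding the contribution of $\mathcal E^c$ proves the regret bound.

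**Step 3. Bound the communication cost.** Since $4\alpha^2+1\le4(1+\alpha)^2$, the second term in (5) gives $J\le M\ell_k$. At most $M$ more reports are sent in slot $t$, and no later report contains arm $k$. The number $P_k$ of reports containing arm $k$ therefore satisfies

$$P_k\le M\ell_k+M . \tag{6}$$

The last report, if there is one, contains some suboptimal arm $k$. All earlier reports contain that arm too. As $\ell_k\le\ell_2$, there are at most $M\ell_2+M$ reports in total. Adding the contribution of $\mathcal E^c$ gives

$$C(T)\le M\ell_2+M+(K-1)M^2\le M\ell_2+KM^2. \qquad ∎$$

## 4 A COMMUNICATION LOWER BOUND FOR `SE-AAC-ODC`

This section explains why the algorithm of [9] had to be changed. It is not used in §3.

### 4.1 The Rules of `SE-AAC-ODC`

Let $N_k$ be the total count of arm $k$ at its last synchronization, initially zero. Let $u_k^{(m)}$ be the number of times agent $m$ has pulled that arm since then. Put $\mathtt{CR}(\nu)=\min\{1,\sqrt{L/\nu}\}$. We need three rules of [9, Algorithm 1].

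* **Trigger.** Agents pull candidates in round-robin order. After pulling arm $k$, agent $m$ starts a synchronization if $\alpha\,\mathtt{CR}(N_k+Mu_k^{(m)})\le\mathtt{CR}(N_k)$. This is equivalent to
$$N_k+Mu_k^{(m)}\ge\alpha^2\max\{N_k,L\}. \tag{7}$$
* **Synchronization.** Each agent initially holds a token for every other agent. The triggering agent collects data from those whose tokens it holds, then sends them the pooled statistics and the tokens. A recipient returns its token when next active.
* **Elimination.** An agent eliminates an arm only if two of its empirical means differ by more than the sum of their radii. A mean of $\nu$ samples has radius $\mathtt{CR}(\nu)$.

The printed pseudocode keeps communicating after only one candidate remains. Our lower bound holds whether or not a stopping rule is added for that case.

### 4.2 Theoretical Analysis of `SE-AAC-ODC`

**Proposition 4.** *Fix $\alpha>1$ and integers $M\ge2$ and $n\ge1$. Let $\Delta=e^{-\alpha^2n/M}$, and take two arms with means $(1\pm\Delta)/2$. There are oblivious schedules, one for each $T$, on which `SE-AAC-ODC` has*

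$$\liminf_{T\to\infty}C(T)\ \ge\ Mn=\frac{M^2}{\alpha^2}\log\frac1\Delta .$$

**Comparison with (2).** On this instance, the right-hand side of (2) equals

$$\frac{4\alpha^2}{\log\alpha}\,n+4M\log_\alpha(2+2\alpha)+4M^3 .$$

This is less than $Mn$ whenever $M>4\alpha^2/\log\alpha$ and $n$ is large. For example, $\alpha=2$, $M=25$ and $n=10^5$ give a value below $2.4\cdot10^6$, while $Mn=2.5\cdot10^6$. The gap here is extremely small, so the example has no bearing on the experiments in [9].

**Proof idea.** Step 3 of [9, §3.2.1] counts synchronizations as though each one shrank the true confidence radius by a factor $\alpha$. Condition (7) guarantees this only for the guessed radius. When one agent makes almost all the pulls, the true count grows by a factor of only $1+O(\alpha^2/M)$ per synchronization.

#### 4.2.1 Detailed Proof of Proposition 4

Take $T$ so large that $(\alpha^2-1)L>M(Mn+1)$ and $T\ge 2L/\Delta^2$.

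**Step 1. Construct the schedule.** First disable elimination. Pulls and triggers then do not depend on rewards, so the following schedule can be fixed in advance. It has one active agent per slot.

Activate agent 1 until it triggers, then activate agents $2,\dots,M$ once each, and repeat. Call the period ending with agent 1's $n$-th trigger the *prefix*. Give all later slots to agent 1.

During the prefix, an agent $m>1$ makes at most $n$ pulls. It never triggers, because (7) requires $Mu_k^{(m)}\ge(\alpha^2-1)L>Mn$. Agent 1 recovers all its tokens between consecutive triggers. Each of the $n$ synchronizations therefore pools all samples of its arm, and all $M$ agents send in that slot. The prefix costs at least $Mn$.

**Step 2. Bound the number of samples.** Agent 1 triggers as soon as (7) holds, so $u_k^{(1)}\le\alpha^2\max\{N_k,L\}/M+1$. Throughout the prefix, the total count of arm $k$ is thus at most

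$$N_k+\frac{\alpha^2}{M}\max\{N_k,L\}+1+Mn\ \le\ \Big(1+\frac{2\alpha^2}{M}\Big)\max\{N_k,L\}.$$

By induction over the synchronizations, each arm receives at most $(1+2\alpha^2/M)^nL\le L/\Delta^2$ pulls in the prefix. The prefix therefore lasts at most $2L/\Delta^2\le T$ slots, and every radius used for elimination in it is at least $\Delta$.

**Step 3. Restore elimination.** The actual run agrees with the run above until its first elimination. In each slot of the prefix, the active agent compares two averages over fixed sets of pulls, with radii $r_1,r_2\ge\Delta$.

If either radius equals one, elimination is impossible, because the averages lie in $[0,1]$. Otherwise, (3) shows that each average errs by more than half its radius with probability at most $2e^{-L/2}=2/T$. If neither does, the averages differ by at most

$$\Delta+\frac{r_1+r_2}{2}\le r_1+r_2,$$

and no arm is eliminated. A union bound over the prefix gives

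$$C(T)\ge Mn\Big(1-\frac{8L}{\Delta^2T}\Big),$$

and the right-hand side tends to $Mn$. ∎

## 5 CONCLUSION AND FUTURE DIRECTIONS

The bounds (1) and (2) hold for a fully distributed algorithm in which agents report at geometrically spaced local counts and eliminate arms using reported data only. Both follow from the single estimate (5). The polling rule of `SE-AAC-ODC`, by contrast, can cost an extra factor of order $M$ in communication.

Our proof uses obliviousness only in Step 1, where the schedule must not depend on unreported rewards. It would be interesting to know whether the same constants are attainable against an adversary that sees those rewards.

## A DEFERRED PROOF FOR THE FULLY DISTRIBUTED ALGORITHM

### A.1 Proof of Corollary 3

For $M=1$ no messages are needed, so let $M\ge2$. The agents take turns as *collector*, in cyclic order. A report goes only to the current collector, as one message $(k,u,y_k)$ per candidate. The collector executes Lines 10–11 and announces each eliminated arm to the other agents.

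At the end of a slot, if the collector has processed at least $M$ reports during its turn, it sends $(k,N,S_k)$ for each remaining candidate to every other agent. The next agent then takes over. The candidate sets, and hence the pulls, are exactly those of Algorithm 1.

A handover costs $M-1$ messages for each remaining arm $k$, and it ends a turn with at least $M$ reports containing $k$. Handovers thus cost at most $P_k$ messages for that arm. Eliminations cost at most $KM$ messages. The total is at most $2\sum_{k=1}^KP_k+KM$.

On $\mathcal E$, inequality (6) bounds $P_k$ for $k>1$, and Step 3 of §3.2.1 gives $P_1\le M\ell_2+M$. In every run, $\sum_kP_k\le MT$, because each entry of a report covers at least one previously unreported pull. By (4), the expected number of messages is at most

$$\sum_{k>1}2M\ell_k+2M\ell_2+3KM+2KM^2 .$$

Since $3M+2M^2\le2M^3$ for $M\ge2$, this is at most the right-hand side of (2). ∎
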